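\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\C}{\mathbb C}
\newcommand{\Ft}{\mathbb F_2}
\newcommand{\Fo}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\bp}{\boxplus_\lambda}
\newcommand{\dil}{\mathsf d}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\lin}{span}

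\title{Brunn--Minkowski and Freiman--Ruzsa Theorems\\ for the Fermionic Beam Splitter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two independent even states of $n$ fermionic modes, of ranks $r$ and $s$, are mixed on a beam splitter of transmissivity $0<\lambda<1$. We prove that the least possible rank of the output is the Hopf--Stiefel number $r\circ s$. If mixing a state with a copy of itself multiplies its rank by at most $K$, then its support lies in a Gaussian subspace at most $\Phi(K)=\Theta(4^K/K)$ times larger. The optimal function $\Phi$ is exactly the Freiman--Ruzsa function of the groups $\Ft^N$. Finally, if the output has rank less than $r+s$, then its support is, up to a Bogoliubov transformation, a full Fock space tensored with a subspace invariant under annihilation operators. The proofs attach to each state a family of sets, read off from Grassmann symbols, and establish Kneser's addition theorem for a class of subspaces of Grassmann algebras.

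\medskip
\noindent\textbf{Keywords:} Fermionic Linear Optics, Brunn--Minkowski Inequality, Grassmann Algebras, Sumsets.

\medskip
\noindent\textbf{AMS Subject Classification:} 81P45, 15A75, 11P70
\end{abstract}

\tableofcontents

\begin{notation}
Hilbert spaces and algebras are complex and finite--dimensional, and $\Tr$ is the unnormalized trace. The support of a density matrix is its range. Subsets of $[N]=\{1,\dots,N\}$ are identified with vectors of $\Ft^N$. A \emph{down--set} is a family closed under taking subsets. For down--sets $\cA,\cB$, the sumset $\cA+\cB$ is again a down--set. It consists of the unions $S\cup T$ with $S\in\cA$ and $T\in\cB$, and these unions may be taken disjoint.
\end{notation}

\section{Introduction}

Shannon's entropy power inequality (EPI) has a geometric companion. When the entropy of a random vector is replaced by the logarithm of the volume of its support, the corresponding statement is the Brunn--Minkowski inequality
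$$
\mathrm{vol}(K+L)^{1/m}\ge \mathrm{vol}(K)^{1/m}+\mathrm{vol}(L)^{1/m}
$$
for nonempty compact sets $K,L\subset\mathbb R^m$. In a finite abelian group, volume becomes cardinality. The same question then leads to the addition theorems of Cauchy--Davenport and Kneser, and to the inverse theorems of Freiman and Ruzsa.

In quantum optics, addition is performed by a beam splitter. Bosonic EPIs were proved in \cite{KS,DMG}, and the preprint \cite{OAI} gives a proof of the entropy photon--number inequality for inputs of finite energy. Aza and Barbosa \cite{AB} formulated an EPI for fermionic Gaussian states, in a framework where one vector space carries both a Clifford and a Grassmann product. They motivate it by the Brunn--Minkowski inequality and point out that such geometric inequalities are missing for fermions.

We ask what the fermionic Brunn--Minkowski inequality is. The support of a state is a subspace of Fock space, and its volume is the rank. The support of the output $\rho\bp\sigma$ of a beam splitter depends only on $\lambda$ and on the supports of $\rho$ and $\sigma$, so the beam splitter defines a Minkowski sum of subspaces. \emph{How small can this sum be, and what do the summands look like when it is small?}

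For all even states and all $0<\lambda<1$ we prove
\begin{equation}\label{eq:HS}
\rank(\rho\bp\sigma)\ \ge\ r\circ s\doteq\min_{k\ge0}\,2^k\Big(\Big\lceil\frac r{2^k}\Big\rceil+\Big\lceil\frac s{2^k}\Big\rceil-1\Big),
\end{equation}
where $r=\rank\rho$ and $s=\rank\sigma$. The bound is attained for every $r$, $s$ and $\lambda$. The number $r\circ s$ is the Hopf--Stiefel function \cite{EK}, which by a theorem of Yuzvinsky \cite{Yuz} is the least size of a sumset in $\Ft^N$. Thus, although supports are complex subspaces that vary continuously, they obey the arithmetic of a group of exponent two. For instance, two inputs of rank $1024$ can have an output of rank $1024$, but two inputs of rank $1025$ always have an output of rank at least $2048$.

The reason is a transference principle, Theorem \ref{thm:transfer}, which attaches to an $n$--mode state a subset of $\Ft^{2n}$. This subset records both the rank of the state and the dimension of the smallest Gaussian subspace containing its support. From it we obtain \eqref{eq:HS} (Theorem \ref{thm:BM}) and a Freiman--Ruzsa theorem with the optimal constant (Theorem \ref{thm:FR}). Passing to a subset forgets the position of the support, so structural statements need a further argument. It leads to Theorem \ref{thm:Kneser}, a fermionic form of Kneser's theorem.

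\medskip
The closest earlier work on the fermionic beam splitter is by Lyu and Bu \cite{LB} and by Coffman, Smith and Gao \cite{CSG}. Both papers prove that it multiplies Grassmann characteristic functions. Lyu and Bu also show that balanced self--convolution does not decrease the von Neumann entropy, and that it keeps a pure state pure exactly when the state is Gaussian. The ``only if'' part of this is the case $r=K=1$ of Theorem \ref{thm:FR}. We know of no earlier sharp bound in terms of general input ranks. Such a bound cannot be read off from an inequality between the three von Neumann entropies, however sharp. Indeed, tensor powers of one--mode states with occupations at most $1/2$ realize every pair of input entropies, and their output entropy is at most the larger of the two. So an EPI cannot certify a rank above $\max(r,s)$. For a different operation, the convolution of qudits, Bu, Gu and Jaffe proved that R\'enyi entropies do not decrease \cite{BGJ1} and began an entropic inverse sumset theory \cite{BGJ2}.

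On the algebraic side, Kneser's theorem is known for subspaces of field extensions \cite{HLX,BSZ}, of $\C^m$ with the coordinatewise product \cite{MZ}, and of algebras in which one factor generates a commutative subalgebra with finitely many subalgebras \cite{BL}. These results do not cover Grassmann algebras. There the statement is in fact false, even for even subspaces containing $1$ (Remark \ref{rem:counter}). Proposition \ref{prop:Kneser} proves it for graded subspaces closed under twisted derivatives, a class which contains the symbols of all supports.

Several of our tools are borrowed. Taking initial monomials in an exterior algebra is the basic step of algebraic shifting \cite{Kal,AHH}. The sharp bounds for sets that we transfer are due to Even--Zohar \cite{EZ}, following Green and Tao \cite{GT}. The induction in Proposition \ref{prop:Kneser} is modelled on Kemperman's analysis of small sumsets \cite{Kem}, in the three--set form of \cite{BDM}. From \cite{AB} we take the setting and the motivation; none of its results is used.

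The paper is arranged as follows:
\begin{itemize}
\item Section \ref{sec:frame} introduces Gaussian subspaces, the beam splitter, Grassmann symbols and admissible subspaces.
\item Section \ref{sec:main} states the four theorems and derives them from the technical results.
\item Section \ref{sec:tech} proves the technical results, ending with Kneser's inequality for admissible subspaces.
\item Appendix \ref{app} states the known facts about sumsets in $\Ft^N$ that we use.
\end{itemize}

\section{Mathematical Framework}\label{sec:frame}

\subsection{Clifford algebras and Gaussian subspaces}\label{sec:cliff}

Let $\Fo_n=(\C^2)^{\otimes n}$ be the Fock space of $n\ge1$ modes, with occupation basis $|S\rangle$, $S\subset[n]$, and parity operator $\Pi$. The Majorana operators $R_1,\dots,R_{2n}$ are taken in the Jordan--Wigner representation, and the annihilation operators are $a_j=\frac12(R_{2j-1}+\mathrm iR_{2j})$. For $x\in\C^{2n}$ put $R(x)\doteq\sum_jx_jR_j$. Then
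$$
R(x)R(y)+R(y)R(x)=2\,x\cdot y,\qquad x\cdot y\doteq\sum_jx_jy_j .
$$
The increasing products $R_I$, $I\subset[2n]$, form a basis of the operators on $\Fo_n$. A density matrix is \emph{even} if it commutes with $\Pi$. Its support is then \emph{graded}, that is, $\Pi$--invariant.

For a subspace $F\subset\C^{2n}$ let $F^0$ be its orthogonal for the bilinear form $x\cdot y$. A subspace $L$ is \emph{isotropic} if $L\subset L^0$. Suppose that $L$ is isotropic of dimension $n-k$. Choose a Hermitian--orthogonal basis $\frac12(p_j+\mathrm iq_j)$ of $L$, with $p_j,q_j$ real and each basis vector of squared norm $\frac12$. Then the vectors $p_j,q_j$ are orthonormal. Completing them to an orthonormal basis of $\mathbb R^{2n}$ defines a Bogoliubov transformation, after which $\Fo_n=\Fo_k\otimes\Fo_{n-k}$ and
\begin{equation}\label{eq:normal}
R(L)=\lin\{a_{k+1},\dots,a_n\},\qquad R(L^0)=R(L)+\lin\{R_1,\dots,R_{2k}\}.
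\end{equation}
The joint kernel of $R(L)$ is then $\Fo_k\otimes|\emptyset\rangle$. We call such joint kernels \emph{Gaussian subspaces}. They are the supports of the Gaussian states.

\begin{definition}[Active modes]
Let $\rho$ be an even density matrix. The space $L_\rho\doteq\{y:R(y)\rho=0\}$ is isotropic, because $R(y)^2=y\cdot y$. The \emph{number of active modes} of $\rho$ is $d(\rho)\doteq n-\dim L_\rho$. The \emph{Gaussian hull} of $\rho$ is the joint kernel of $R(L_\rho)$.
\end{definition}

The Gaussian hull is the smallest Gaussian subspace containing $\supp\rho$, and its dimension is $2^{d(\rho)}$. For pure states, $d(\rho)$ is also known as the Gaussian nullity.

\subsection{The beam splitter}

Throughout the paper $0<\lambda<1$. On $\Fo_n\otimes\Fo_n$ write $R_j$ for $R_j\otimes1$, and put $S_j\doteq\Pi\otimes R_j$. The unitary $U\doteq\exp(\frac\theta2\sum_jS_jR_j)$ with $\theta=\arccos\sqrt\lambda$ satisfies
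\begin{equation}\label{eq:BS}
UR_jU^*=\sqrt\lambda\,R_j+\sqrt{1-\lambda}\,S_j .
\end{equation}
For operators $X,Y$ on $\Fo_n$ define
$$
X\bp Y\doteq\Tr_2\big(U^*(X\otimes Y)U\big).
$$
If $\rho$ and $\sigma$ are even density matrices, so is $\rho\bp\sigma$. By \eqref{eq:BS},
\begin{equation}\label{eq:frozen}
L_\rho\cap L_\sigma\subset L_{\rho\bp\sigma}.
\end{equation}

Our extremal examples are diagonal. For a nonempty down--set $\cA\subset\Ft^n$ let $\rho_\cA$ be the uniform mixture of the states $|S\rangle$, $S\in\cA$. By \eqref{eq:frozen}, the inputs $|S\rangle$ and $|T\rangle$ give an output in which every mode outside $S\cup T$ is empty. Hence
\begin{equation}\label{eq:diag}
\rank(\rho_\cA\bp\rho_\cB)\le|\cA+\cB| .
\end{equation}
If $\cA$ contains all singletons, then $d(\rho_\cA)=n$. Indeed, an operator $R(y)$ that kills the vacuum is a combination of the $a_j$, and it vanishes if it also kills every $|\{j\}\rangle$.

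\subsection{Grassmann algebras}\label{sec:grass}

Let $E$ be a vector space of dimension $N$ and let $\Lambda E$ be its Grassmann algebra. The words \emph{graded} and \emph{homogeneous} refer to parity, and $|u|$ is the parity of $u$. For subspaces $A$ and $B$, the span of all products $ab$ is written $AB$. Graded subspaces satisfy $AB=BA$. Each $v\in E^*$ extends to an odd derivation $\partial_v$ of $\Lambda E$.

\begin{definition}[Admissible subspaces]
A graded subspace $A\subset\Lambda E$ is \emph{admissible} if for every $v\in E^*$ there is an odd element $\alpha_v\in\Lambda E$ such that $A$ is invariant under the operator $D_va\doteq\partial_va+\alpha_va$.
\end{definition}

It suffices to check this on a basis of $E^*$. For homogeneous $u$ we have the Leibniz rule
\begin{equation}\label{eq:Leib}
D_v(ua)=(\partial_vu)a+(-1)^{|u|}uD_va .
\end{equation}
The Berezin integral $\int$ extracts the top coefficient, and the pairing $\int ac$ is nondegenerate. For a graded subspace $A$ put
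$$
A^\perp\doteq\Big\{c:\int ac=0\text{ for all }a\in A\Big\},\qquad \St(A)\doteq\{u\in\Lambda E:uA\subset A\}.
$$
Both are graded, and $\St(A)$ is a subalgebra containing $1$. Moreover $\dim A^\perp=2^N-\dim A$, $A^{\perp\perp}=A$, and $\St(A^\perp)=\St(A)\subset\St(AB)$ for graded $B$. Finally, $\ell(A)\subset E$ denotes the space of degree--one components of the elements of $A$.

\medskip
\noindent\emph{Initial monomials.} Let $E=F\oplus G$, with bases $x_1,\dots,x_f$ of $F$ and $g_1,\dots,g_{N-f}$ of $G$. Let $\pi_F\colon\Lambda E\to\Lambda G$ be the homomorphism that sets every $x_i$ to zero. Order the subsets $S\subset[f]$ first by $|S|$ and then by $\sum_{i\in S}2^i$. Order the monomials $x_Sg_T$ first by $S$ and then by $T$, using any fixed order on the sets $T$. For $a\ne0$ let $\ini(a)$ be the \emph{least} monomial occurring in $a$. For a subspace $A$ set
$$
\Delta_T(A)\doteq\{S\subset[f]:x_Sg_T=\ini(a)\text{ for some }0\neq a\in A\}.
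$$
Gaussian elimination gives $\dim A=\sum_T|\Delta_T(A)|$. When $G=0$ there is only one such family, and we denote it by $\Delta(A)$.

\medskip
\noindent\emph{Symbols.} Take $E=\C^{2n}$ with standard basis $\xi_1,\dots,\xi_{2n}$, and identify $E^*$ with $E$ through $x\cdot y$. The \emph{symbol} of an operator $X$ on $\Fo_n$ is
$$
\widehat X\doteq\sum_{I\subset[2n]}\Tr(R_IX)\,\xi_I\in\Lambda E .
$$
The map $X\mapsto\widehat X$ is a linear bijection and preserves parity. For a graded subspace $V\subset\Fo_n$ put
$$
\widehat V\doteq\{\widehat X:\operatorname{ran}X\subset V\}.
$$
For an even density matrix we write $\Delta(\rho)\doteq\Delta(\widehat{\supp\rho})\subset\Ft^{2n}$. For $c\ne0$, the dilation $\dil_c$ is the automorphism of $\Lambda E$ with $\dil_c\xi_j=c\,\xi_j$.

\section{Main results}\label{sec:main}

In this section $\rho$ and $\sigma$ are even density matrices on $\Fo_n$, of ranks $r$ and $s$, and $0<\lambda<1$. The supports of $\rho$, $\sigma$ and $\rho\bp\sigma$ are denoted by $V$, $W$ and $Z$.

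\begin{theorem}[Transference]\label{thm:transfer}
The family $\Delta(\rho)\subset\Ft^{2n}$ is a down--set. It has $2^n\rank\rho$ members, of which exactly $n+d(\rho)$ are singletons. Moreover,
$$
\Delta(\rho\bp\sigma)\supset\Delta(\rho)+\Delta(\sigma).
$$
\end{theorem}

\begin{proof}
By Lemma \ref{lem:symbol}, the space $\widehat V$ is admissible, with $\dim\widehat V=2^nr$ and $\dim\ell(\widehat V)=n+d(\rho)$. The first assertions now follow from Lemma \ref{lem:initial}(1). By Lemma \ref{lem:product}, $\widehat Z$ is the product of a dilate of $\widehat V$ and a dilate of $\widehat W$. Dilations do not change initial monomials, so Lemma \ref{lem:initial}(2) gives the inclusion.
\end{proof}

\begin{theorem}[Fermionic Brunn--Minkowski Inequality]\label{thm:BM}\leavevmode
\begin{enumerate}
\item One has $\rank(\rho\bp\sigma)\ge r\circ s$. For every $\lambda$ and all $1\le r,s\le2^n$, equality holds for some pair of states of these ranks.
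\item Suppose that $d(\rho)=n$ and $r\le\frac34\,2^n$. Let $t$ be the largest positive integer with $r\le(t+1)2^{n-t}$. Then, for $0\le k<t$,
$$
s\ge2^{n-t}\sum_{j=0}^k\binom tj\quad\Longrightarrow\quad\rank(\rho\bp\sigma)\ge2^{n-t}\sum_{j=0}^{k+1}\binom tj .
$$
For $2\le t\le n$ and each such $k$, both inequalities are equalities for some pair of states with $d(\rho)=n$ and $r=(t+1)2^{n-t}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Theorem \ref{thm:transfer} and \eqref{eq:setHS}, $2^n\dim Z\ge(2^nr)\circ(2^ns)$. In the minimum defining the right side, the terms with $k\le n$ equal $2^n(r+s)-2^k$ and are smallest at $k=n$. The terms with $k\ge n$ are $2^n$ times the terms defining $r\circ s$. Hence the right side is $2^n(r\circ s)$.

For equality, let $\cA$ and $\cB$ consist of the binary expansions of $0,\dots,r-1$ and of $0,\dots,s-1$. These are down--sets. For $a<r$ and $b<s$, the bitwise sum $a\oplus b$ satisfies
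$$
\lfloor(a\oplus b)/2^k\rfloor\le\lfloor a/2^k\rfloor+\lfloor b/2^k\rfloor\le\lceil r/2^k\rceil+\lceil s/2^k\rceil-2
$$
for every $k$. So $|\cA+\cB|\le r\circ s$, and \eqref{eq:diag} applies.

2. The family $\Delta(\rho)$ contains $\emptyset$ and all $2n$ singletons, and has density $r/2^n$. In particular $(t+1)2^{-t}\ge(2n+1)2^{-2n}$, so $t\le2n$. Apply (A3) of Appendix \ref{app} to $\Delta(\rho)$ and to a subset of $\Delta(\sigma)$ of size $2^{2n-t}\sum_{j\le k}\binom tj$, and use Theorem \ref{thm:transfer}. For equality, use \eqref{eq:diag} with $\cA=\{S:|S\cap[t]|\le1\}$ and $\cB=\{S:|S\cap[t]|\le k\}$.
\end{proof}

For the inverse problem, put $K_t\doteq\big(\binom t2+t+1\big)/(t+1)$. Given $K\ge1$, let $t\ge1$ be the integer with $K_t\le K<K_{t+1}$, and define
\begin{equation}\label{eq:Phi}
\Phi(K)\doteq
\begin{cases}
\dfrac{2^t}{\binom t2+t+1}\,K&\text{if }K<\dfrac{t^2+t+1}{2t},\\[3ex]
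\dfrac{2^{t+1}}{t^2+t+1}\,K&\text{otherwise.}
\end{cases}
\end{equation}
This is Even--Zohar's function \cite{EZ}. It satisfies $\Phi(K)=K$ for $K<7/4$, and $\Phi(K)=\Theta(4^K/K)$.

\begin{theorem}[Fermionic Freiman--Ruzsa Theorem]\label{thm:FR}
Let $K\ge1$. If $\rank(\rho\bp\rho)\le K\rank\rho$, then the Gaussian hull of $\rho$ has dimension
$$
2^{d(\rho)}\le\Phi(K)\rank\rho .
$$
For every $K$ and every $\lambda$, no smaller constant is valid for all $n$ and all even states.
\end{theorem}

\begin{proof}
Let $\cA=\Delta(\rho)$. By Theorem \ref{thm:transfer}, $|\cA+\cA|\le K|\cA|$. The affine span of a nonempty down--set is the subcube generated by its singletons, which here has $2^{n+d(\rho)}$ points. So (A4) gives $2^{n+d(\rho)}\le\Phi(K)\,2^nr$.

Conversely, let $\cA$ be a subset of a vector space over $\Ft$ with $|\cA|\ge2$ and $|\cA+\cA|\le K|\cA|$. After an affine change of coordinates, its affine span is $\Ft^n$ and it contains $\emptyset$ and all singletons. By (A2) we may also assume that it is a down--set. By \eqref{eq:diag}, the state $\rho_\cA$ satisfies the hypothesis, and $2^{d(\rho_\cA)}/\rank\rho_\cA=2^n/|\cA|$. By (A4), the supremum of these ratios is $\Phi(K)$.
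\end{proof}

\begin{theorem}[Fermionic Kneser Theorem]\label{thm:Kneser}
Let $F\doteq\{x\in\C^{2n}:R(x)Z\subset Z\}$. Let $V_F$ and $W_F$ be the smallest $R(F)$--invariant subspaces containing $V$ and $W$. Then
\begin{equation}\label{eq:Kphys}
\dim Z\ge\dim V_F+\dim W_F-2^{\dim F-n}.
\end{equation}
Suppose now that $\rank(\rho\bp\sigma)<r+s$. Then \eqref{eq:Kphys} is an equality and $\dim F=n+k$ with $0\le k\le n$. After a Bogoliubov transformation,
$$
V\subset\Fo_k\otimes V',\qquad W\subset\Fo_k\otimes W',\qquad Z=\Fo_k\otimes Z',
$$
where $V',W',Z'\subset\Fo_{n-k}$ are invariant under all annihilation operators and
$$
\dim Z'=\dim V'+\dim W'-1 .
$$
\end{theorem}

\begin{proof}
Let $f=\dim F$. By Lemma \ref{lem:hull}(2) and Lemma \ref{lem:symbol}(2), $\St(\widehat Z)=\Lambda F$. Dilations preserve $\Lambda F$, and $\widehat{V_F}=\Lambda F\,\widehat V$. So by Lemma \ref{lem:product}, the admissible spaces $\dil_{\sqrt\lambda}\widehat{V_F}$ and $\dil_{\sqrt{1-\lambda}}\widehat{W_F}$ have product $\Lambda F\,\widehat Z=\widehat Z$. Proposition \ref{prop:Kneser} gives
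$$
\dim\widehat Z\ge\dim\widehat{V_F}+\dim\widehat{W_F}-2^f .
$$
Dividing by $2^n$ yields \eqref{eq:Kphys}. Dividing by $2^f$ and using Lemma \ref{lem:initial}(3) yields $z\ge v+w-1$, where $z,v,w$ are the dimensions of $\pi_F\widehat Z$, $\pi_F\widehat V$ and $\pi_F\widehat W$.

If $\dim Z<r+s$, then $z<v+w$. Hence $z=v+w-1$, so \eqref{eq:Kphys} is an equality and at least one of $z,v,w$ is odd.

We claim that $F^0$ is isotropic. Let $y\in F^0$. The odd operator $D=\partial_y+y$ preserves $\widehat V$, $\widehat W$ and $\widehat Z$, by Lemma \ref{lem:symbol}(1). It anticommutes with multiplication by each $x\in F$, so it preserves $\ker\pi_F$. It therefore acts on the three projected spaces. Since $D^2=y\cdot y$, a vector with $y\cdot y\ne0$ would give an isomorphism between the even and odd parts of each of them. Then $z,v,w$ would all be even. This proves the claim.

Apply \eqref{eq:normal} to $L=F^0$, so that $L^0=F$. The operators $R_1,\dots,R_{2k}$ generate all operators on the factor $\Fo_k$. So the $R(F)$--invariant subspaces are exactly the spaces $\Fo_k\otimes Y$ with $Y$ invariant under annihilation operators. This applies to $V_F$, $W_F$ and $Z$. The formula for $\dim Z'$ is the equality \eqref{eq:Kphys} divided by $2^k$.
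\end{proof}

\begin{corollary}\label{cor}\leavevmode
\begin{enumerate}
\item If $r+s>2^m$ for an integer $m\ge0$, then $\rank(\rho\bp\sigma)\ge2^m$. In particular, the output is faithful whenever $r+s>2^n$.
\item If $\rank(\rho\bp\rho)<\frac74\rank\rho$, then the support of $\rho\bp\rho$ is the Gaussian hull of $\rho$. The constant $\frac74$ is optimal.
\item If $\rank(\rho\bp\sigma)=\rank\rho$, then for some $k$ and after a Bogoliubov transformation, $W\subset\Fo_k\otimes|\emptyset\rangle$ and $V=\Fo_k\otimes V'$ with $V'$ invariant under annihilation operators.
\end{enumerate}
\end{corollary}

\begin{proof}
1. For $k\le m$, the $k$--th term in \eqref{eq:HS} is a multiple of $2^k$ that exceeds $2^m-2^k$. For $k>m$ it is at least $2^k$.

2. Since $\Phi(K)=K$ for $K<\frac74$, Theorem \ref{thm:FR} gives $2^{d(\rho)}\le\rank(\rho\bp\rho)$. By \eqref{eq:frozen}, the output is supported in the hull. For optimality take $\rho_\cA$ with $\cA=\{\emptyset,\{1\},\{2\},\{3\}\}$. It has rank $4$, its output has rank at most $7$, and its hull has dimension $8$.

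3. Theorem \ref{thm:Kneser} gives $r\le2^k\dim V'\le2^k\dim Z'=r$. So $V=\Fo_k\otimes V'$ and $\dim W'=1$. The only line invariant under all annihilation operators is that of the vacuum.
\end{proof}

\begin{remark}
For a pure state $\psi$ of definite parity, Theorem \ref{thm:FR} bounds the Gaussian nullity by $\log_2\Phi(K)$, where $K$ is the Schmidt rank of $U^*(\psi\otimes\psi)$. The bound does not depend on $n$. The examples that make $\Phi$ optimal are mixed, and we do not claim optimality among pure states.
\end{remark}

\section{Technical results}\label{sec:tech}

\subsection{Symbols of supports}

\begin{lemma}\label{lem:symbol}
Let $V\subset\Fo_n$ be a graded subspace.
\begin{enumerate}
\item The space $\widehat V$ is graded, has dimension $2^n\dim V$, and is invariant under $\partial_y+y$ for all $y\in\C^{2n}$. It is admissible, and so are its dilates.
\item For $x\in\C^{2n}$, the space $\widehat V+x\widehat V$ is the symbol space of $V+R(x)V$. Hence $\Lambda F\,\widehat V=\widehat{V_F}$ for every subspace $F\subset\C^{2n}$, where $V_F$ is the smallest $R(F)$--invariant subspace containing $V$.
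\item If $V=\supp\rho$, then $\dim\ell(\widehat V)=n+d(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For disjoint $J,K$ define the sign $\epsilon(J,K)$ by $\xi_J\xi_K=\epsilon(J,K)\xi_{J\cup K}$. Then $R_jR_I=\epsilon(j,I)R_{I\cup j}$ if $j\notin I$, and $R_jR_I=\epsilon(j,I\setminus j)R_{I\setminus j}$ if $j\in I$. Also $R_IR_j=(-1)^{|I\setminus j|}R_jR_I$. Let $X$ have parity $p$. Comparing coefficients and using cyclicity of the trace gives
\begin{equation}\label{eq:LR}
\widehat{XR_j}=(\xi_j+\partial_j)\widehat X,\qquad\widehat{R_jX}=(-1)^p(\xi_j-\partial_j)\widehat X .
\end{equation}

1. The operators with range in $V$ form a right ideal of dimension $2^n\dim V$, which is invariant under $X\mapsto\Pi X\Pi$. Now use the first identity in \eqref{eq:LR}. The dilate $\dil_c\widehat V$ is invariant under $\partial_y+c^2y$.

2. By \eqref{eq:LR}, $2x\widehat X$ is the symbol of $XR(x)+(-1)^pR(x)X$. So $\widehat V+x\widehat V$ consists of the symbols of the operators $X'+R(x)X$, where $X$ and $X'$ have range in $V$. These are exactly the operators with range in $V+R(x)V$. The second statement follows by iterating over a basis of $F$.

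3. A vector $y$ lies in $\ell(\widehat V)^0$ if and only if $\Tr(R(y)X)=0$ for all $X$ with range in $V$. This says that $R(y)V=0$. So $\ell(\widehat V)^0=L_\rho$.
\end{proof}

The next proof extends the convolution theorem of \cite{LB,CSG} to operators of either parity.

\begin{lemma}[Minkowski sums as products]\label{lem:product}
Let $\rho,\sigma$ be even density matrices with supports $V,W$, and let $Z=\supp(\rho\bp\sigma)$. Then
$$
\widehat Z=\big(\dil_{\sqrt\lambda}\widehat V\big)\big(\dil_{\sqrt{1-\lambda}}\widehat W\big).
$$
\end{lemma}

\begin{proof}
Let $X$ and $Y$ run over the operators with range in $V$ and in $W$, respectively. The operators $U^*(X\otimes Y)U$ span all operators with range in $M=U^*(V\otimes W)$. For $m\in M$ and $\varphi,\chi\in\Fo_n$, the partial trace of $|m\rangle\langle\varphi\otimes\chi|$ is $|m_\chi\rangle\langle\varphi|$, where $m_\chi=(1\otimes\langle\chi|)m$. The vectors $m_\chi$ span $Z$, because $\rho\bp\sigma$ is the partial trace of a positive operator with support $M$. Hence the operators $X\bp Y$ span all operators with range in $Z$.

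By \eqref{eq:BS},
$$
UR_IU^*=\sum_{J\sqcup K=I}\epsilon(J,K)\,\lambda^{|J|/2}(1-\lambda)^{|K|/2}\;R_J\Pi^{|K|}\otimes R_K .
$$
If $Y$ has parity $p$, then $\Tr(R_KY)=0$ unless $|K|\equiv p \pmod 2$. Therefore
$$
\widehat{X\bp Y}=\big(\dil_{\sqrt\lambda}\widehat{\Pi^pX}\big)\big(\dil_{\sqrt{1-\lambda}}\widehat Y\big).
$$
The map $X\mapsto\Pi X$ permutes the operators with range in $V$, and the lemma follows.
\end{proof}

\subsection{Admissible subspaces}

\begin{lemma}\label{lem:closure}
If $A$ and $B$ are admissible, then so are $AB$ and $A^\perp$. The same holds for $\Lambda F\,A$, where $F\subset E$ is a subspace, and for $uA$, where $u$ is even and invertible.
\end{lemma}

\begin{proof}
Let $A$ and $B$ be invariant under $\partial_v+\alpha$ and $\partial_v+\beta$. For homogeneous $a$, any $b$ and any odd $\gamma$,
$$
(\partial_v+\alpha+\gamma)(ab)=\big((\partial_v+\alpha)a\big)b+(-1)^{|a|}a\,(\partial_v+\gamma)b .
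$$
Taking $\gamma=\beta$ shows that $AB$ is admissible. Taking $\gamma=-\alpha$ and using $\int\partial_v(ab)=0$ shows that $A^\perp$ is invariant under $\partial_v-\alpha$. The last two cases are products. Indeed, $\Lambda F$ is invariant under $\partial_v$, and $\C u$ is invariant under $\partial_v-u^{-1}\partial_vu$.
\end{proof}

\begin{lemma}[Initial monomials]\label{lem:initial}
Let $E=F\oplus G$ as in Section \ref{sec:grass}, and let $A\subset\Lambda E$ be a subspace.
\begin{enumerate}
\item If $A$ is admissible, then every $\Delta_T(A)$ is a down--set. Moreover, $\Delta(A)$ has exactly $\dim\ell(A)$ singletons, and if $A\ne0$ then $A$ contains an even invertible element.
\item Let $X\subset\Lambda F$ be a subspace. If $S'\in\Delta(X)$ and $S\in\Delta_T(A)$ are disjoint, then $S'\cup S\in\Delta_T(XA)$.
\item One has $\dim(\Lambda F\,A)\ge2^f\dim\pi_F(A)$, with equality if $A$ is admissible.
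\end{enumerate}
\end{lemma}

\begin{proof}
The pair $(|S|,\sum_{i\in S}2^i)$ is additive under disjoint unions. So the order is compatible with adding or removing elements of $S$. In particular, if $u\in\Lambda F$ has $\ini(u)=x_{S'}$ and $\ini(a)=x_Sg_T$ with $S\cap S'=\emptyset$, then $\ini(ua)=x_{S'\cup S}g_T$. This proves 2.

For 1, let $\ini(a)=x_Sg_T$ and $i\in S$, and let $v$ be the coordinate functional of $x_i$. Then $\ini(\partial_va)=x_{S\setminus i}g_T$. Every monomial of $\alpha_va$ has degree at least $|S|$ in the variables $x$. Hence $\ini(D_va)=x_{S\setminus i}g_T$, and $\Delta_T(A)$ is a down--set. Now take $G=0$. Since $A$ is graded, each element of $\ell(A)$ is the linear part of an element of $A$ with no constant term. So the singletons of $\Delta(A)$ are the initial monomials of $\ell(A)$. If $A\ne0$, then $\emptyset\in\Delta(A)$. Thus some element of $A$ has a nonzero constant term, and its even part is invertible.

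For 3, note that $\emptyset\in\Delta_T(A)$ exactly when $g_T$ is an initial monomial of $\pi_F(A)$. There are $\dim\pi_F(A)$ such sets $T$, and for each of them $\Delta_T(\Lambda F\,A)=\Ft^f$ by 2. If $A$ is admissible, then so is $\Lambda F\,A$, and $\pi_F(\Lambda F\,A)=\pi_F(A)$. The remaining families $\Delta_T(\Lambda F\,A)$ are then down--sets without $\emptyset$, so they are empty.
\end{proof}

\begin{lemma}\label{lem:hull}
Let $A\subset\Lambda E$ be admissible.
\begin{enumerate}
\item If $1\in A$ and $F=\ell(A)$, then $A\subset\Lambda F$, and $A$ is admissible in $\Lambda F$.
\item One has $\St(A)=\Lambda F$, where $F=\{x\in E:xA\subset A\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. For all $w\in E^*$ we have $\alpha_w=D_w1\in A$. Let $v\in E^*$ vanish on $F$, and let $J$ be the ideal generated by $\partial_vA$. It is graded, and all its elements have zero constant term. For $a\in A$,
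$$
D_w\partial_va=(\partial_v\alpha_w)a-\partial_vD_wa\in J .
$$
By \eqref{eq:Leib}, $J$ is admissible. It contains no invertible element, so $J=0$ by Lemma \ref{lem:initial}(1). Thus $\partial_vA=0$ whenever $v$ vanishes on $F$, which means that $A\subset\Lambda F$. In particular every $\alpha_w$ lies in $\Lambda F$, so $A$ is admissible there.

2. By \eqref{eq:Leib}, the algebra $H=\St(A)$ is invariant under every $\partial_v$. So it is admissible, and $H\subset\Lambda\ell(H)$ by 1. By Lemma \ref{lem:initial}, the family $\Delta(H)$ has $\dim\ell(H)$ singletons and is closed under disjoint unions. Hence $\dim H\ge2^{\dim\ell(H)}$ and $H=\Lambda\ell(H)$. Finally, $\ell(H)=H\cap E=F$.
\end{proof}

\subsection{Kneser's inequality in Grassmann algebras}

We need two counting lemmata. The first is a three--family statement in the spirit of the Brace--Daykin theorem \cite{BD}.

\begin{lemma}\label{lem:three}
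Let $N\ge1$. Suppose that each of $\cA_1,\cA_2,\cA_3\subset\Ft^N$ contains $\emptyset$ and all singletons, and that $\cA_1+\cA_2+\cA_3\ne\Ft^N$. Then $|\cA_1|+|\cA_2|+|\cA_3|\le2^N$.
\end{lemma}

\begin{proof}
The hypotheses cannot hold for $N\le3$. We proceed by induction on $N$. By (A2) we may assume that the $\cA_i$ are shifted down--sets. The hypothesis on the sum then says that no three sets, one from each family, cover $[N]$.

On the ground set $\{2,\dots,N\}$, let $\cA_i^0=\{S:S\in\cA_i\}$ and $\cA_i^1=\{S:S\cup\{1\}\in\cA_i\}$. Put $k_i=|\cA_i^0|-|\cA_i^1|\ge0$, and number the families so that $k_3$ is the largest. The triple $(\cA_1^1,\cA_2^0,\cA_3^0)$ does not cover $\{2,\dots,N\}$, and its total size is
$$
\tfrac12\Big(\sum_i|\cA_i|-k_1+k_2+k_3\Big)\ge\tfrac12\sum_i|\cA_i| .
$$
If $\{1,N\}\in\cA_1$, then by shiftedness $\cA_1^1$ contains all singletons, and the induction hypothesis finishes the proof. The same argument applies if $\{1,N\}\in\cA_2$.

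Otherwise, by shiftedness, $\{N\}$ is the only member of $\cA_1$ or of $\cA_2$ that contains $N$. On the ground set $[N-1]$, let $\cP_i=\{S:S\in\cA_i\}$ and $\mathcal L=\{S:S\cup\{N\}\in\cA_3\}$. No member of $\cP_1$ has its complement in $\cP_3$, since these two sets and $\{N\}\in\cA_2$ would cover $[N]$. Likewise, no member of $\cP_1+\cP_2$ has its complement in $\mathcal L$. Hence
$$
|\cP_1|+|\cP_3|\le2^{N-1},\qquad|\cP_1+\cP_2|+|\mathcal L|\le2^{N-1}.
$$
A largest member of $\cP_2$ misses at least two points of $[N-1]$, since otherwise two singletons would complete it to a cover. Adding either point gives a member of $\cP_1+\cP_2$ outside $\cP_2$. So $|\cP_1+\cP_2|\ge|\cP_2|+2$, and
$$
\sum_i|\cA_i|=|\cP_1|+|\cP_3|+\big(|\cP_2|+2\big)+|\mathcal L|\le2^N .
$$
\end{proof}

\begin{lemma}\label{lem:holes}
Let $F\subset E$ have dimension $f$. Let $X\ne0$ be admissible in $\Lambda F$ with $\ell(X)=F$, and let $A\subset\Lambda E$ be admissible. If $\dim XA<\dim X+\dim A$, then
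$$
\dim(\Lambda F\,A)<\dim A+2^f .
$$
\end{lemma}

\begin{proof}
The down--set $\cX=\Delta(X)\subset\Ft^f$ contains $\emptyset$ and all singletons. Let $T$ run over the sets for which $\Delta_T\doteq\Delta_T(A)$ is nonempty, and put $e_T=|\cX+\Delta_T|-|\Delta_T|\ge0$. By Lemma \ref{lem:initial}(2),
$$
\sum_Te_T\le\dim XA-\dim A<|\cX| .
$$
By \eqref{eq:Olson}, $e_T\ge|\cX|/2$ whenever $\cX+\Delta_T\ne\Ft^f$. So this happens for at most one $T$, and for that $T$ we still have $|\cX+\Delta_T|\ge|\cX|$. By Lemma \ref{lem:initial}(3),
$$
\dim(\Lambda F\,A)-\dim A=\sum_T\big(2^f-|\Delta_T|\big)\le\big(2^f-|\cX|\big)+\sum_Te_T<2^f .
$$
\end{proof}

\begin{proposition}[Kneser's inequality for admissible subspaces]\label{prop:Kneser}
If $A,B\subset\Lambda E$ are nonzero and admissible, then
$$
\dim AB\ge\dim A+\dim B-\dim\St(AB).
$$
\end{proposition}

\begin{proof}
We use induction on $N=\dim E$. The claim is clear if $AB=\Lambda E$, which covers $N=0$. It is also clear if $\dim AB\ge\dim A+\dim B$. We exclude these two cases.

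\emph{Step 1: a symmetric formulation.} Put
$$
A_3=(AB)^\perp\neq0,\qquad A_1=(BA_3)^\perp\supset A,\qquad A_2=(A_1A_3)^\perp\supset B .
$$
These spaces are admissible by Lemma \ref{lem:closure}, and $\int$ vanishes on $A_1A_2A_3$. We have $A_3\subset(A_1A_2)^\perp\subset(AB)^\perp=A_3$ and $A_1\subset(A_2A_3)^\perp\subset(BA_3)^\perp=A_1$. Therefore
\begin{equation}\label{eq:trio}
A_iA_j=A_k^\perp\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}.
\end{equation}
It follows that $\St(A_i)\subset\St(A_k)$ for all $i,k$, so all three stabilizers equal $H\doteq\St(AB)$. Let
$$
\delta\doteq\dim A_1+\dim A_2+\dim A_3-2^N\ \ge\ \dim A+\dim B-\dim AB>0 .
$$
It suffices to prove that $\dim H\ge\delta$. This claim is symmetric in $A_1,A_2,A_3$.

\emph{Step 2: one of the spaces involves fewer variables.} Since $\int$ vanishes on $A_1A_2A_3$, the set $[N]$ is not in $\Delta(A_1A_2A_3)$. By Lemma \ref{lem:initial}, it is not in $\Delta(A_1)+\Delta(A_2)+\Delta(A_3)$ either. As $\delta>0$, Lemma \ref{lem:three} shows that some $\Delta(A_i)$ misses a singleton. After renumbering, $F\doteq\ell(A_3)$ has dimension $f<N$.

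Choose an even invertible $u\in A_3$, and replace $A_1,A_3$ by $uA_1,u^{-1}A_3$. This preserves \eqref{eq:trio}, $H$, $\delta$ and $F$. Write $X=A_3$. By Lemma \ref{lem:hull}(1), $1\in X\subset\Lambda F$ and $X$ is admissible in $\Lambda F$. By \eqref{eq:trio},
\begin{equation}\label{eq:def}
\dim XA_i=\dim X+\dim A_i-\delta,\qquad i=1,2 .
\end{equation}

\emph{Step 3: $A_1$ lies between two nearby $\Lambda F$--modules.} The spaces
$$
M^+\doteq\Lambda F\,A_1,\qquad M^-\doteq(\Lambda F\,A_2)^\perp
$$
are admissible and invariant under multiplication by $\Lambda F$. Since $A_1=(XA_2)^\perp$,
$$
M^-\subset A_1\subset XA_1\subset M^+ .
$$
By \eqref{eq:def}, Lemma \ref{lem:holes} applies to both $A_1$ and $A_2$. Together with $A_1\subset A_2^\perp$, it gives
$$
\dim M^+-\dim M^-<\dim A_1+\dim A_2+2\cdot2^f-2^N\le2\cdot2^f .
$$
By Lemma \ref{lem:initial}(3), $\dim M^\pm=2^f\dim\pi_F(M^\pm)$. So the difference is $0$ or $2^f$.

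If it is $0$, then $A_1=XA_1=M^+$. Hence $\Lambda F\subset H$, and \eqref{eq:def} gives $\delta=\dim X\le2^f\le\dim H$.

\emph{Step 4: descent to $\Lambda F$.} Suppose that the difference is $2^f$. Then $\pi_F(M^-)$ is a hyperplane of $\pi_F(M^+)=\pi_F(A_1)$. Choose a homogeneous $g\in A_1$ with $\pi_F(g)\notin\pi_F(M^-)$. The inequality in Lemma \ref{lem:initial}(3), applied to the module $M^-+\Lambda F\,g\subset M^+$, shows that its dimension is at least $\dim M^-+2^f$. Therefore
$$
M^+=M^-\oplus\Lambda F\,g,
$$
and the map $a\mapsto ag$ is injective on $\Lambda F$. Let $A'\doteq\{a\in\Lambda F:ag\in A_1\}$. This space is graded and contains $1$, and
\begin{equation}\label{eq:split}
A_1=M^-\oplus A'g,\qquad XA_1=M^-\oplus(XA')g .
\end{equation}

We check that $A'$ is admissible in $\Lambda F$. Extend a given functional on $F$ to $w\in E^*$, and let $D_w$ be an operator as in the definition of admissibility of $A_1$. Then $D_wg=m+\beta g$ with $m\in M^-$ and $\beta\in\Lambda F$ odd. For homogeneous $a\in A'$, the rule \eqref{eq:Leib} gives
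$$
(\partial_wa+\beta a)\,g=D_w(ag)-(-1)^{|a|}am\in A_1 .
$$
So $A'$ is invariant under $\partial_w+\beta$.

By \eqref{eq:def} and \eqref{eq:split}, $\dim XA'=\dim X+\dim A'-\delta$. Since $f<N$, the induction hypothesis shows that the stabilizer of $XA'$ in $\Lambda F$ has dimension at least $\delta$. By \eqref{eq:split}, it is contained in $\St(XA_1)=\St(A_2^\perp)=H$.
\end{proof}

\begin{remark}\label{rem:counter}
Admissibility cannot be replaced by the assumption that $A$ and $B$ are even and contain $1$. Let $u=\xi_1\xi_2$, $v=\xi_3\xi_4$, $t_1=\xi_5\xi_6$ and $t_2=\xi_5\xi_7$. With $i=1,2$, put
$$
A=\lin\{1,u,t_i,t_iv\},\qquad B=\lin\{1,v,t_i,t_iu\}.
$$
Then $AB$ has the basis $1,u,v,uv,t_i,t_iu,t_iv$. Its stabilizer is contained in $AB$ and is spanned by monomials. Each nonconstant basis element, multiplied by a suitable other one, gives some $t_iuv\notin AB$. So $\St(AB)=\C$, while $\dim AB=10<6+6-1$.
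\end{remark}

\appendix
\section{Sumsets in \texorpdfstring{$\Ft^N$}{F2N}}\label{app}

We list the known results used above. All sets are nonempty subsets of $\Ft^N$, and $\langle\cA\rangle$ denotes the affine span of $\cA$.

\medskip
\noindent\textbf{(A1) Kneser's theorem} \cite{Kne}. If $\mathcal H$ is the group of translations fixing $\cA+\cB$, then $|\cA+\cB|\ge|\cA+\mathcal H|+|\cB+\mathcal H|-|\mathcal H|$.

Since $|\mathcal H|$ is a power of two, this gives Yuzvinsky's bound \cite{Yuz}
\begin{equation}\label{eq:setHS}
|\cA+\cB|\ge|\cA|\circ|\cB| .
\end{equation}
Suppose that $\langle\cA\rangle=\Ft^N$ and $\cA+\cB\ne\Ft^N$. Then $\mathcal H$ is a proper subgroup, and $\cA$ meets at least two of its cosets. This gives Olson's bound \cite{Ols}
\begin{equation}\label{eq:Olson}
|\cA+\cB|\ge|\cB|+\tfrac12|\cA| .
\end{equation}

\medskip
\noindent\textbf{(A2) Compressions} (\cite{BoL}; see \cite[Section 2]{EZ}). For $I\subset[N]$ with $|I|\le2$, the compression $C_I$ acts separately on each coset of $\Ft^I$. It replaces the part of a set in that coset by the initial segment of the same size, in the binary order. It preserves cardinality, preserves the property of containing $\emptyset$ and all singletons, and satisfies $C_I(\cA)+C_I(\cB)\subset C_I(\cA+\cB)$. Finitely many such compressions, applied simultaneously to finitely many sets, turn all of them into \emph{shifted} down--sets. These are down--sets closed under replacing an element of a member by a smaller element not in that member.

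\medskip
\noindent\textbf{(A3) Sums with a generating set} \cite[Theorem 1, case $w=0$]{EZ}. Let $\langle\cA\rangle=\Ft^N$ and $|\cA|\le\frac34\,2^N$. Let $t$ be the largest positive integer with $|\cA|\le(t+1)2^{N-t}$. If $0\le k<t$ and $|\cB|=2^{N-t}\sum_{j\le k}\binom tj$, then $|\cA+\cB|\ge2^{N-t}\sum_{j\le k+1}\binom tj$.

\medskip
\noindent\textbf{(A4) The sharp Freiman--Ruzsa theorem} \cite[Theorem 2]{EZ}. For $K\ge1$, the supremum of $|\langle\cA\rangle|/|\cA|$ over all $N$ and all $\cA\subset\Ft^N$ with $|\cA+\cA|\le K|\cA|$ is the number $\Phi(K)$ of \eqref{eq:Phi}.

\end{document}
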